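# Perfectly Secure Group Testing: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Secure Group Testing* (SGT), $K$ defective items out of $N$ must be identified from $T$ pooled tests, while an eavesdropper who obtains a fraction $\delta$ of the outcomes is kept ignorant. In the code of Cohen, Cohen and Gurewitz, the items choose their pools independently at random, and the leakage is required to vanish asymptotically.

We ask whether, with such independent choices, *every* set of $\delta T$ outcomes can leak *exactly nothing*. We prove that reliable decoding is then impossible for $\delta>24/\sqrt K$, however many tests are used. For large fixed $K$ and $N\to\infty$, we give codes of positive rate for $\delta$ of order $1/(\sqrt K\log K)$. Among codes whose decoder also recovers the codewords of the defective items, as ours does, this order is optimal. For that class we also find the limiting capacity: at $\delta=K^{-\alpha}$ with $\frac12\le\alpha\le1$, it tends to $2\alpha-1$ as $K\to\infty$.

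## I. Introduction

Group Testing (GT) goes back to Dorfman [1]. Samples from $N$ items are mixed into pools, and a pool tests positive if it contains one of the $K$ defective items. For fixed $K$, about $K\log N$ non-adaptive tests identify the defective set with high probability [2].

Pools are often sent to outside labs, some of which may be compromised. Cohen, Cohen and Gurewitz [3] introduced SGT for this situation. Each item has a public bin of codewords. One codeword is drawn privately from each bin, and it determines the pools that the item joins. The legitimate decoder (Bob) sees all outcomes and searches for the $K$ codewords that produced them. The eavesdropper (Eve) sees each outcome with probability $\delta$. For fixed $K$ and vanishing leakage, the secrecy capacity given in [3] is $1-\delta$, with no dependence on $K$. The independence of the draws matters in applications of [3] where patients or sensors make their own choices.

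Other work on privacy in GT uses private feedback [4], cryptography [5] or differential privacy [6]. In secret sharing and in the wiretap channel of type II [7], the classical guarantee is stronger: any $t$ symbols are exactly independent of the secret. To our knowledge, this guarantee has not been studied for the keyless codes of [3]. For $K=1$, binary coset coding provides it against a constant fraction of the tests. We ask what happens when there are more defective items.

### Main Contribution

We show that, for independently drawn codewords, the tolerable fraction of leaked tests is $K^{-1/2+o(1)}$.

Our code assigns to each item a coset of a linear code, and then adds an exponentially unlikely correction to its distribution. The correction cancels the leakage exactly. If all codewords had the usual weight $O(T/K)$, only $\delta=O(1/K)$ could be tolerated. Rare heavy codewords raise this to order $1/(\sqrt K\log K)$. The result is an existence proof, and we make no claim of efficiency.

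We give two converses. The first holds for every decoder and shows that $T>t\sqrt K/24$ tests are needed to protect against $t$ leaked outcomes. The second holds when Bob recovers the codewords themselves. It matches our code in the order of the threshold, including the logarithm, and in the limiting rate $2\alpha-1$ at $\delta=K^{-\alpha}$.

Section II describes the model and Section III states the results. Section IV proves the direct part, and Sections V and VI prove the converses. Section VII concludes. Two polynomial lemmas are proved in the appendices, which are followed by background on the tools we use.

## II. Problem Formulation

Logarithms are in base 2, and $L=\log K$. We write $H(\cdot)$ for entropy, including the binary entropy function, and $|x|$ for Hamming weight. A binary vector is identified with its support.

The defective set $S$ is uniform among the $K$-subsets of $[N]$, where $K\ge2$. A *code* consists of a decoder and public distributions $\mu_1,\dots,\mu_N$ on $\{0,1\}^T$. Item $j$ draws a codeword, or row, $X_j\sim\mu_j$. The rows are independent of each other and of $S$, and are disclosed to neither Bob nor Eve. The outcome vector is
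$$Y=\bigvee_{j\in S}X_j .$$
In [3], $\mu_j$ is uniform on a bin. Here it is arbitrary.

**Definition 1.**

1. A code is *perfectly $t$-secure* if $Y_A$ is independent of $S$ for every $A\subseteq[T]$ with $|A|\le t$.
2. A sequence of codes is *reliable* if Bob recovers $S$ from $Y$ with probability tending to 1.
3. It is *codeword-decodable* if Bob recovers $\{(j,X_j):j\in S\}$ with probability tending to 1.

For fixed $K$, let $C(K,\delta)$ be the supremum of $\limsup \frac1T\log\binom NK$ over reliable sequences of perfectly $\lfloor\delta T\rfloor$-secure codes with $N\to\infty$. It is zero if there is no such sequence. Define $C_{\rm cw}(K,\delta)$ in the same way for codeword-decodable sequences. By Fano's inequality, $C_{\rm cw}\le C\le1$.

*Remark 1.* Under the random erasures of [3], Eve sees all of $Y$ with positive probability, so zero leakage is impossible. We therefore bound the number of leaked outcomes, as in [7].

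*Remark 2.* Independence of the rows is essential to the converses. A mixer who coordinates the items can draw a random polynomial $g$ of degree less than $K$ over a field of size about $N^2$, and give item $j$ row number $g(j)$ of an ordinary GT design. A similar expansion of keys appears in [4]. The resulting outcomes are independent of $S$. The mixer then sends $g$ to Bob through empty and full pools, protected by a coset code. This takes only $O(K\log N+t)$ tests.

## III. Main Results

### A. Direct (Sufficiency)

**Theorem 1.** For every $\varepsilon\in(0,\frac12)$ there is a $K_0$ such that, for $K\ge K_0$ and $0\le\gamma\le1-\varepsilon$,
$$\delta\le\frac{\varepsilon}{200}\cdot\frac{K^{-(1+\gamma)/2}}{\log K}\quad\Longrightarrow\quad C_{\rm cw}(K,\delta)\ge(1-\varepsilon)\Big(\gamma+\frac1{\log K}\Big).$$

### B. Converse (Necessity)

The first converse is not asymptotic and allows any decoder.

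**Theorem 2.** Let $N\ge K+8$. If a perfectly $t$-secure code recovers $S$ with probability at least $3/4$, then
$$t<\frac{24\,T}{\sqrt K}.$$

The second matches Theorem 1.

**Theorem 3.** There is an absolute constant $c_0$ such that, for $\varepsilon\in(0,1)$ and $0\le\gamma\le1$,
$$\delta\ge\frac{c_0}{\varepsilon}\Big(\frac1K+\frac{K^{-(1+\gamma)/2}}{\log K}\Big)\quad\Longrightarrow\quad C_{\rm cw}(K,\delta)\le(1+\varepsilon)\gamma .$$

The constants have not been optimized.

### C. Perfect Secrecy Capacity in SGT

Let $\delta^*(K)=\sup\{\delta:C(K,\delta)>0\}$, and define $\delta^*_{\rm cw}(K)$ likewise.

**Corollary 1.** As $K\to\infty$,
$$\delta^*_{\rm cw}(K)=\Theta\Big(\frac1{\sqrt K\log K}\Big),\qquad \delta^*_{\rm cw}(K)\le\delta^*(K)\le\frac{24}{\sqrt K}.$$
Moreover, for every $\alpha>0$,
$$\lim_{K\to\infty}C_{\rm cw}(K,K^{-\alpha})=\begin{cases}0,&\alpha\le1/2,\\ 2\alpha-1,&1/2<\alpha<1,\\ 1,&\alpha\ge1.\end{cases}$$

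*Proof.* Theorem 2 bounds $\delta^*$. Theorems 1 and 3 with $\gamma=0$ give the order of $\delta^*_{\rm cw}$, and hence the case $\alpha\le1/2$. For $1/2<\alpha<1$, use $\gamma=2\alpha-1-\varepsilon$ in Theorem 1 and $\gamma=2\alpha-1+\varepsilon$ in Theorem 3. For $\alpha\ge1$, use $\gamma=1-\varepsilon$ in Theorem 1. Let $K\to\infty$ and then $\varepsilon\to0$. ∎

## IV. Code Construction and a Proof for Theorem 1

Throughout this section $K$ is sufficiently large in terms of $\varepsilon$, and then $N\to\infty$. By the prime number theorem, we can choose a prime $q$ with $q/K\to1/\ln2$ as $K\to\infty$. In particular, $K\le q\le2K$. Set
$$m=\Big\lceil\frac{\log N}{1+\gamma L}\Big\rceil,\qquad F=\lceil(1+\varepsilon)KL\rceil,\qquad \Gamma=\lceil\sqrt m\,\rceil,\qquad \eta=\frac{K^{-\gamma}}{32}.$$
The tests form a preamble of length $\Gamma$ followed by $m$ frames of length $F$. Thus $T=\Gamma+mF\le2mKL$, and the rate tends to
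$$\frac{K(1+\gamma L)}{F}\ge(1-\varepsilon)\Big(\gamma+\frac1L\Big).$$
Let $t=\lfloor\delta T\rfloor$.

*1) Codebook Generation.* Let $k_1,k_2$ be the least integers with $q^{k_1}\ge2^m$ and $q^{k_2}\ge N$, and let $k=k_1+k_2$. Since $N\le(2K^\gamma)^m$, we have $q^k\le q^2(4K^\gamma)^m$.

**Lemma 1.** For large $m$ there is a matrix $\mathbf H\in\mathbb F_q^{k\times m}$, whose first $k_1$ rows we call $\mathbf H_1$, such that:

(a) $\ker\mathbf H_1$ has minimum distance greater than $6m/L^2$;

(b) $|y\mathbf H|\ge\varepsilon m/2$ for every nonzero $y\in\mathbb F_q^k$;

(c) $\sum_{y\ne0}\eta^{|y\mathbf H|}\le2^{-m}$.

*Proof.* Choose $\mathbf H$ uniformly. By a union bound, (a) fails with probability at most $2^{mH(6/L^2)}q^{6m/L^2}2^{-m}\le2^{-m/2}$. For $y\ne0$, the vector $y\mathbf H$ is uniform. Hence (b) fails with probability at most
$$q^k2^mq^{-(1-\varepsilon/2)m}\le q^2(8K^{-\varepsilon/2})^m .$$
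Since $1/q\le\eta$, the sum in (c) has mean at most $q^k(1/q+\eta)^m\le q^24^{-m}$. All three failure probabilities therefore tend to zero. ∎

Choose distinct $s_1,\dots,s_N\in\mathbb F_q^k$ whose first $k_1$ entries are zero. The bin of item $j$ is
$$\mathcal B_j=\{u\in\mathbb F_q^m:\mathbf Hu=s_j\}\subseteq\ker\mathbf H_1 .$$
It is nonempty because $\mathbf H$ has full row rank by (b).

Let $\Omega=\{0,1\}^{[m]\times\mathbb F_q}$. For $u\in\mathbb F_q^m$, let $e(u)\in\Omega$ be the array whose ones are at the positions $(f,u_f)$, $f\in[m]$. The following lemma is proved in Section IV-B.

**Lemma 2.** There are distributions $\nu_1,\dots,\nu_N$ on $\Omega$ that have the same marginal on every set of at most $t$ positions, and satisfy $\nu_j(e(\mathcal B_j))\ge1-2^{-m}$.

Finally, draw independent uniform labels $\phi(\theta,f,\tau)\in\mathbb F_q$ for $\theta\in[\Gamma]$, $f\in[m]$ and $\tau\in[F]$. All these objects are public.

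*2) Testing.* Item $j$ independently draws a uniform tag $\theta\in[\Gamma]$ and an array $\xi\sim\nu_j$. It joins test $\theta$ of the preamble. It joins test $\tau$ of frame $f$ if and only if $\xi\big(f,\phi(\theta,f,\tau)\big)=1$.

*3) Decoding at the Legitimate Receiver.* Bob reads the tags $\theta_1,\dots,\theta_K$ from the preamble. A tuple $(\hat u_1,\dots,\hat u_K)\in\mathbb F_q^K$ *explains* frame $f$ if the positive tests of that frame are exactly those $\tau$ with $\phi(\theta_i,f,\tau)=\hat u_i$ for some $i$.

In each frame, Bob independently picks a uniform explaining tuple. For each tag he then has $m$ symbols, which he decodes to the nearest $u\in\ker\mathbf H_1$. The syndrome $\mathbf Hu$ identifies the item, and the tag together with $u$ identifies its row. If a step cannot be carried out, he declares an error.

### A. Reliability

With probability at least $1-K^2/\Gamma-K2^{-m}$, the defective items have distinct tags and each has drawn an array $e(u)$ with $u$ in its bin. Condition on such tags and arrays. The labels remain independent and uniform.

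Consider one frame and a tuple that differs from the true one in $d$ places. Let $\kappa=(1-1/q)^K$. A given test is negative under each of the two tuples with probability $\kappa$. It is negative under both with probability
$$(1-1/q)^{K-d}(1-2/q)^d\le\kappa^{1+d/K}.$$
The tuples therefore agree on this test with probability at most
$$1-2\kappa\big(1-\kappa^{d/K}\big)\le2^{-(1-o_K(1))d/K}.$$
Here $o_K(1)\to0$ as $K\to\infty$, uniformly in $d$, because $\kappa\to1/2$.

For $d\ge K/L^2$, the expected number of explaining tuples at distance $d$ is thus at most
$$\binom Kd q^d\,2^{-(1-o_K(1))dF/K}\le\big(2eL^2K^{-\varepsilon+o_K(1)}\big)^d\le2^{-d}.$$
The sum over these $d$ is at most $1/L^2$. So the expected fraction of wrong symbols in Bob's tuple is at most $2/L^2$. Subtracting the true symbols from the labels shows that the $K$ tags are exchangeable. Hence each tag receives a wrong symbol with probability at most $2/L^2$.

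The frames are independent. With probability tending to 1, every tag therefore receives at most $3m/L^2$ wrong symbols, and Lemma 1(a) ensures correct decoding. By averaging, we can fix the labels and Bob's random choices so that the error probability tends to zero.

### B. Information Leakage at the Eavesdropper

Given the tag, any $t$ entries of a row depend on at most $t$ entries of $\xi$. By Lemma 2, their joint law does not depend on the item. Since the rows are independent, $Y_A$ has the same law for all defective sets whenever $|A|\le t$. This holds for every choice of labels, so it remains to prove Lemma 2.

*Step 1: Low-degree polynomials barely distinguish the bins.* Let $\omega=e^{2\pi\mathrm i/q}$. For a polynomial $P$ on $\Omega$ and $h\in\mathbb F_q^m$, define
$$\hat P(h)=q^{-m}\sum_{u\in\mathbb F_q^m}P(e(u))\,\omega^{h\cdot u}.$$

**Lemma 3.** If $P$ is a complex polynomial of degree at most $t$ and $|h|=\ell\ge1$, then
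$$|\hat P(h)|\le\Big(\frac{60\,t^2}{q\,\ell^2}\Big)^{\ell}\max_\Omega|P| .$$

The proof is in Appendix A. For $h=y\mathbf H$ with $y\ne0$, Lemma 1(b) and the assumption on $\delta$ give
$$\frac{60t^2}{q\ell^2}\le\frac{960\,\delta^2KL^2}{\varepsilon^2}\le\eta .$$
Thus the functional $P\mapsto\hat P(y\mathbf H)$ has norm at most $\eta^{|y\mathbf H|}$ on the polynomials of degree at most $t$, with the maximum norm. By the Hahn–Banach theorem, there is a function $\psi_y:\Omega\to\mathbb C$ with
$$\sum_\xi|\psi_y(\xi)|\le\eta^{|y\mathbf H|},\qquad \sum_\xi\psi_y(\xi)P(\xi)=\hat P(y\mathbf H)\quad\text{whenever }\deg P\le t. \tag{1}$$

*Step 2: Cancelling the remaining difference.* Let $\zeta=\sum_{y\ne0}\sum_\xi|\psi_y(\xi)|$. By Lemma 1(c), $\zeta\le2^{-m}$. Let $\beta_j$ be the uniform distribution on $e(\mathcal B_j)$, and put
$$\nu_j=\frac1{1+\zeta}\Big(\beta_j+\sum_{y\ne0}\big[\,|\psi_y|-\operatorname{Re}(\omega^{-y\cdot s_j}\psi_y)\big]\Big).$$
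Every bracket is nonnegative, so $\nu_j\ge\beta_j/(1+\zeta)$.

Let $P$ be real, of degree at most $t$. Expanding the indicator of $\mathbf Hu=s_j$ in characters gives
$$\sum_\xi\beta_j(\xi)P(\xi)=\hat P(0)+\operatorname{Re}\sum_{y\ne0}\omega^{-y\cdot s_j}\hat P(y\mathbf H).$$
By (1), the terms that depend on $j$ cancel, leaving
$$\sum_\xi\nu_j(\xi)P(\xi)=\frac1{1+\zeta}\Big(\hat P(0)+\sum_{y\ne0}\sum_\xi|\psi_y(\xi)|P(\xi)\Big).$$
Taking $P=1$ shows that $\nu_j$ is a probability distribution. Taking $P$ to be the indicator of a pattern on at most $t$ positions shows that the marginals agree. This proves Lemma 2 and Theorem 1. ∎

## V. Converse (Necessity)

We first turn secrecy of the outcomes into a constraint on one row.

**Lemma 4.** Consider a perfectly $t$-secure code. Let $S'$ be a set of $K-1$ items, let $B$ be the union of their rows, and let $\Pr(B=b)>0$. Let $\{Q_z\}$ be polynomials of degree at most $t$ in the coordinates outside $b$, with $Q_z\ge0$ and $\sum_zQ_z\le M$ on all binary inputs. Then, for any map $z\mapsto\hat\jmath(z)\in[N]$,
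$$\sum_{j\notin S'}\ \sum_{z:\,\hat\jmath(z)=j}\mathbb E\,Q_z(X_j)\le M .$$

*Proof.* Let $A$ be disjoint from $b$, with $|A|\le t$. For $j\notin S'$,
$$\Pr\big(Y\cap A=\emptyset\mid S=S'\cup\{j\}\big)=\Pr(X_j\cap A=\emptyset)\Pr(B\cap A=\emptyset).$$
The left side does not depend on $j$, and the last factor is positive. Hence $\mathbb E\prod_{\tau\in A}(1-X_j(\tau))$ does not depend on $j$. These products span the polynomials of degree at most $t$ in the coordinates outside $b$. So $\mathbb E\,Q_z(X_j)$ has a common value for all $j\notin S'$. These values are nonnegative and sum to at most $M$, and each appears at most once in the double sum. ∎

In both converses, $z$ ranges over subsets of the complement of $b$. We take $\hat\jmath(z)$ to be the item outside $S'$ that Bob outputs on the outcome $b\cup z$, chosen arbitrarily if there is no unique such item. We may assume that Bob is deterministic.

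The polynomials come from the next lemma, proved in Appendix B.

**Lemma 5.** For integers $r,n\ge0$ and real $a\ge1$, there is a polynomial $\Lambda_{r,n,a}$ of degree at most $2r+\pi\sqrt{nr/a}$ such that $\Lambda_{r,n,a}(0)=1$ and
$$0\le\binom{r+y}{r}\Lambda_{r,n,a}(y)\le a^r\qquad\text{for }y=0,1,\dots,n .$$

*Proof of Theorem 2.* Let $J$ be a uniform member of $S$, let $S'=S\setminus\{J\}$, and let $V=X_J\setminus B$. Thus $V$ is the set of tests in which $J$ is the only defective item. These sets are disjoint for different defective items, so $\mathbb E|V|\le T/K$. With $w=2T/K\le T$, the event
$$\mathcal G=\{|V|\le w,\ \hat\jmath(V)=J\}$$
therefore has probability at least $1/4$.

Suppose that $t\ge24T/\sqrt K$, and condition on $S'$ and $B=b$. If $w<1$, take the single polynomial $Q_\emptyset=1$. Otherwise, for each $z$ of size $r\le w$, put
$$Q_z(x)=\Big(\prod_{\tau\in z}x_\tau\Big)\Lambda_{r,T,1}(y)\,\Lambda_{1,T,1}(y)^2,\qquad y=\sum_{\tau\notin b\cup z}x_\tau .$$
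Then $Q_z\ge0$ and $Q_z(z)=1$. If $x$ has $\ell$ ones outside $b$, Lemma 5 gives
$$\sum_zQ_z(x)\le\sum_{r=0}^{\ell}\binom\ell r\frac{\Lambda_{r,T,1}(\ell-r)}{(1+\ell-r)^2}\le2 .$$
Moreover,
$$\deg Q_z\le3w+\pi\sqrt{Tw}+4+2\pi\sqrt T\le(7+3\pi)\sqrt{Tw}<\frac{24T}{\sqrt K}\le t.$$
Given $S'$ and $B$, the item $J$ is uniform among $N-K+1$ items. Lemma 4 yields $\Pr(\mathcal G)\le2/(N-K+1)\le2/9$, a contradiction. ∎

*Remark 3.* On vectors of weight at most $W$, every function is a polynomial of degree at most $W$. If all rows have weight at most $W\le t$, the proof of Lemma 4 shows that $X_j\setminus b$ has the same law for all $j\notin S'$, so Bob cannot decode. Codes whose rows all have weight $O(T/K)$ are therefore limited to $\delta=O(1/K)$.

## VI. Codeword Decoding and a Proof for Theorem 3

In Section V, every one in the row contributed to the degree. A row that Bob can recover has little entropy, so most of its ones can be predicted. We now build polynomials from the wrong predictions only.

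Fix $K$ and a codeword-decodable sequence of perfectly $t$-secure codes, with $t=\lfloor\delta T\rfloor$. Reliability forces $T\to\infty$. In this section, $o(\cdot)$ refers to $N\to\infty$.

Consider independent copies of a pair $(J,X)$, where $J$ is uniform on $[N]$ and $X\sim\mu_J$. Any $K$ copies involve distinct items with probability $1-o(1)$. Hence Bob recovers them from the union of their rows with probability $1-o(1)$. By Fano's inequality, allowing $K\log K$ bits for their order,
$$H\big(X^{(1)},\dots,X^{(K)}\ \big|\ X^{(1)}\vee\dots\vee X^{(K)}\big)=o(T). \tag{2}$$
In particular, $H(X)\le T/K+o(T)$. Let $S'$ and $B$ be the items and the union of rows of $K-1$ copies that are independent of $(J,X)$.

### A. A Prediction Tree

For each value $b$ of $B$, we build a decision tree that reads $X$ outside $b$. At a node $v$, predict each unread coordinate by its more likely value, given the answers so far. Query a coordinate whose prediction is most likely to be wrong, and call that probability $p_v\le\frac12$. Stop when all predictions are certain. The leaves are the possible values $z$ of $X\setminus b$. We call a wrong prediction a *miss* and a correct one a *hit*.

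Let $c^*=\lfloor2L\rfloor+1$, and assign node $v$ to the *class* $\min\{\lfloor\log(1/p_v)\rfloor,c^*\}\ge1$. Along the path of $X$, let $n_c$ be the number of nodes of class $c$ and $r_c$ the number of misses at those nodes. Write $\rho_c=\mathbb E\,r_c$, which is the expected sum of $p_v$ over these nodes. Then
$$\mathbb E\,n_c\le2^{c+1}\rho_c\quad(c<c^*),\qquad \rho_{c^*}\le T/K^2. \tag{3}$$
By the chain rule, $H(X\setminus B\mid B)$ is the expected sum of $H(p_v)$ along the path. Since $H(p_v)\ge c\,p_v$ in class $c$,
$$\sum_cc\,\rho_c\le T/K+o(T). \tag{4}$$

Misses of probability below $1/K$ need a sharper bound.

**Lemma 6.** There is an absolute constant $c_1$ such that, for $L<c<c^*$ and $\lambda=K2^{-c}$,
$$c\,\rho_c\le c_1\lambda^{3/4}\,T/K+o(T).$$

*Proof.* For $\lambda>1/4$ this follows from (4). Otherwise let $g=\lceil\lambda K\rceil$. Since $\lambda K\ge1$, we have $g\le2\lambda K\le K/2$.

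Let $\Pi$ be the answers obtained before the first node of class at least $c$, or all the answers if there is no such node. The chain rule gives $c\rho_c\le H(X\mid B,\Pi)$. By the choice of queries, given $(B,\Pi)$ every coordinate outside $B$ can be predicted with error probability at most $2^{-c}$.

Write $B=B_0\cup B_1$, where $B_0$ is the union of $K-g$ of its rows and $B_1$ is the union of the other $g-1$. Take $g$ fresh rows $X^{(1)},\dots,X^{(g)}$, with partial answers $\Pi_1,\dots,\Pi_g$ in the tree of $B$. Let
$$Y'=B_0\cup X^{(1)}\cup\dots\cup X^{(g)},\qquad \mathcal D=(B_0,B,\Pi_1,\dots,\Pi_g).$$
The vector $Y'$ is a union of $K$ independent rows. By conditional independence and (2),
$$g\,H(X\mid B,\Pi)=H(X^{(1)},\dots,X^{(g)}\mid\mathcal D)\le H(Y'\mid\mathcal D)+o(T). \tag{5}$$

Predict $Y'(\tau)$ from $\mathcal D$ as follows: guess 1 on $B_0$, guess 0 on $B\setminus B_0$, and elsewhere take the OR of the $g$ individual predictions. An error outside $B$ has probability at most $g2^{-c}\le2\lambda^2$. An error inside $B$ requires that $\tau$ lie in $B_1$ and in a fresh row, but not in $B_0$. With $p=\Pr(X(\tau)=1)$, this has probability at most
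$$(gp)^2e^{-pK/2}\le3g^2/K^2\le12\lambda^2 .$$
Since $H(x)=O(x^{7/8})$ on $[0,1]$, we obtain $H(Y'\mid\mathcal D)=O(\lambda^{7/4}T)$, with an absolute constant. Dividing (5) by $g\ge\lambda K$ proves the lemma. ∎

### B. Polynomials for the Leaves

For a binary input $x$, let $m_v(x)$ indicate that $x$ disagrees with the prediction at node $v$. It equals $x_\tau$ or $1-x_\tau$, where $\tau$ is the queried coordinate. Put $a_c=2^{\gamma c}$. For a leaf $z$, with its own counts $n_c$ and $r_c$, define
$$Q_z(x)=\prod_{v\text{ a miss of }z}m_v(x)\ \cdot\ \prod_{c=1}^{c^*}a_c^{-r_c}\Lambda_{r_c,n_c,a_c}(y_c),$$
where $y_c$ is the sum of $m_v(x)$ over the hits of class $c$ on the path to $z$. Then $Q_z\ge0$, $Q_z(z)=2^{-\gamma U}$ and $\deg Q_z\le D$, where
$$U=\sum_cc\,r_c,\qquad D=\sum_c\Big(3r_c+\pi\sqrt{n_cr_c/a_c}\Big).$$

We claim that, for every $x$,
$$\sum_zQ_z(x)\le(T+1)^{2c^*}. \tag{6}$$
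Group the leaves with $Q_z(x)\ne0$ by the values $(r_c,y_c)_c$. There are at most $(T+1)^{2c^*}$ groups. The path to such a leaf must take the hit branch wherever $m_v(x)=0$, so it is determined by its choices at the nodes with $m_v(x)=1$. In class $c$ these choices form a binary string with $r_c$ misses and $y_c$ hits. A group therefore has at most $\prod_c\binom{r_c+y_c}{r_c}$ leaves. By Lemma 5, each contributes at most the reciprocal of this number. This proves (6).

### C. Bounding the Rate

By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E\,D\le\frac{7T}K+8\sum_{c<c^*}\frac{2^{(1-\gamma)c/2}}{c}\,c\rho_c .$$
The logarithm of $2^{(1-\gamma)c/2}/c$ is convex in $c$. For $1\le c\le L$, this factor is therefore at most $\sqrt2+K^{(1-\gamma)/2}/L$, and we apply (4). For $c>L$, it is at most $\lambda^{-1/2}K^{(1-\gamma)/2}/L$, and we apply Lemma 6. The resulting sum of $\lambda^{1/4}$ over $c>L$ is a bounded geometric series. Hence, for an absolute constant $c_2$,
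$$\mathbb E\,D\le c_2\Big(\frac1K+\frac{K^{-(1+\gamma)/2}}L\Big)T+o(T).$$

Take $c_0=8c_2$. Markov's inequality gives $\Pr(D>t)\le\varepsilon/8+o(1)$. Together with (4), it also gives $\Pr\big(U\le(1+\varepsilon)T/K\big)\ge\varepsilon/2-o(1)$. For large $N$, the following thus hold together with probability at least $\varepsilon/4$:

- the $K$ items are distinct and $\hat\jmath(X\setminus B)=J$;
- $D\le t$;
- $U\le(1+\varepsilon)T/K$.

Apply Lemma 4 and (6) to the leaves with $D\le t$, and average over $S'$ and $B$. This gives
$$\frac\varepsilon4\,2^{-(1+\varepsilon)\gamma T/K}\le\frac{(T+1)^{2c^*}}N .$$
Therefore $\log\binom NK\le K\log N\le(1+\varepsilon)\gamma T+o(T)$, which proves Theorem 3. ∎

## VII. Conclusions

When items choose their pools independently, perfect secrecy tolerates a leaked fraction of $K^{-1/2+o(1)}$, and additional tests cannot raise this exponent. For codeword-decodable codes, the threshold has order $1/(\sqrt K\log K)$, and the limiting capacity grows linearly in $\log(1/\delta)$ between $\delta=K^{-1/2}$ and $\delta=K^{-1}$.

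For decoders that recover only the items, our bounds on the threshold differ by a factor of order $\log K$, and $2\alpha-1$ is proved only as an achievable rate. We do not know whether such decoders can do better.

## Appendix A: Proof of Lemma 3

Assume that $\max_\Omega|P|=1$ and that $P$ is multilinear, so that $|P|\le1$ on the solid cube. Average over $u_f$ in the frames with $h_f=0$. This leaves a polynomial on $\ell$ frames with the same degree bound and the same bound on its values. We again call it $P$.

A monomial with two variables from one frame vanishes at every $e(u)$. A monomial that omits a frame contributes nothing to $\hat P(h)$, since $\sum_{s\in\mathbb F_q}\omega^{h_fs}=0$. The remaining monomials have exactly one variable from each frame. Their sum is an $\ell$-linear form $\Phi$, and
$$\hat P(h)=q^{-\ell}\,\Phi(\chi_1,\dots,\chi_\ell),\qquad\chi_f=(\omega^{h_fs})_{s\in\mathbb F_q}.$$
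This is zero if $\ell>t$, so assume $\ell\le t$.

We use the inequality of V. A. Markov [8]: a polynomial $p$ of degree at most $t$ with $|p|\le1$ on $[-1,1]$ satisfies, on that interval,
$$|p^{(\ell)}|\le\frac{t^2(t^2-1^2)\cdots(t^2-(\ell-1)^2)}{1\cdot3\cdots(2\ell-1)} .$$
It extends to complex polynomials by rotating and taking real parts.

Let $P_\ell$ be the homogeneous part of $P$ of degree $\ell$. For $x$ in the solid cube, $P_\ell(x)$ is the coefficient of $\sigma^\ell$ in $P(\sigma x)$, which is bounded by 1 for $\sigma\in[0,1]$. Rescaling the interval gives
$$|P_\ell(x)|\le\frac{(2t)^{2\ell}}{(2\ell)!}\le\Big(\frac{et}\ell\Big)^{2\ell}.$$

For $x_1,\dots,x_\ell\in[0,1]^q$, inclusion–exclusion gives
$$\Phi(x_1,\dots,x_\ell)=\sum_{I\subseteq[\ell]}(-1)^{\ell-|I|}P_\ell(x^I),$$
where $x^I$ sets the frames outside $I$ to zero. Each $\chi_f$ is a combination of four vectors in $[0,1]^q$ with coefficients $\pm1,\pm\mathrm i$. Hence $|\Phi(\chi_1,\dots,\chi_\ell)|\le8^\ell(et/\ell)^{2\ell}$, and $8e^2<60$ completes the proof. ∎

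## Appendix B: Proof of Lemma 5

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial, defined by $\mathrm{Ch}_d(\cos\vartheta)=\cos d\vartheta$. For $1\le i\le r$, set
$$d_i=\Big\lceil\frac\pi2\sqrt{1+\frac n{ia}}\,\Big\rceil,\qquad \sigma_i=\sin^2\frac\pi{2d_i}\le\Big(1+\frac n{ia}\Big)^{-1},$$
and
$$G_i(y)=\frac{1-\mathrm{Ch}_{d_i}(1-2\sigma_iv)}{2v},\qquad v=1+\frac y{ia}.$$
The numerator vanishes at $v=0$, so $G_i$ is a polynomial of degree $d_i-1$. Since $1-2\sigma_i=\cos(\pi/d_i)$, we have $G_i(0)=1$. For $0\le y\le n$, the argument of $\mathrm{Ch}_{d_i}$ lies in $[-1,1]$, so
$$0\le G_i(y)\le\frac1v\le\frac a{1+y/i}.$$

Take $\Lambda_{r,n,a}=\prod_{i=1}^rG_i$. The required inequality follows from $\binom{r+y}r=\prod_{i=1}^r(1+y/i)$. The degree is at most
$$\sum_{i=1}^r\frac\pi2\Big(1+\sqrt{\frac n{ia}}\Big)\le2r+\pi\sqrt{nr/a}.\qquad∎$$

## Background

*Secret sharing.* Cosets as bins are due to Ozarow and Wyner [7]. Binary shares under statistical privacy are studied in [9], and sparse shares with nonzero leakage in [10]. The duality between equal $t$-wise marginals and low-degree polynomials, which underlies (1) and Lemma 4, was developed by Bogdanov, Ishai, Viola and Williamson [11]; see also [12]. It is usually applied to two distributions. Section IV-B corrects $N$ distributions with one common measure, which is what gives the rate $2\alpha-1$.

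*Polynomials and queries.* The square root has the same origin as the approximate degree of OR [13]. For $a=1$, Lemma 5 is a polynomial counterpart of finding $r$ marked positions among $n$ with $O(\sqrt{nr})$ quantum queries [14]. Given Lemma 4, Theorem 2 is a short application of that idea. The greedy prediction tree follows Kothari's oracle identification algorithm [15], which builds on work of Hegedűs. Charging a decision tree for its wrong guesses also appears in [16]. Section VI adds the parameters $a_c$, which trade degree for rate, and Lemma 6, which uses the fact that $K$ rows share one outcome vector.

*Group testing.* The count in Section IV-A adapts the known argument that approximate recovery is possible at the counting bound [2], [17].
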